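# Worst-Case Efficiency of Parametric Priors for Ranking Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian ranking is usually carried out with a prior from a convenient parametric family. We determine how much this restriction can cost. There are $n$ units with independent, identically distributed, non-negative values of finite mean, observed with normal errors of known and unequal variances. The aim is to maximise the expected total value of the top $k$ units, where $L=\log(n/k)$ is large. Hyperparameters may be tuned to the true prior and the variances, but are fixed before the data are seen.

We show that the exponential prior recommended by Kenney, He and Gu (2016) guarantees a fraction of order $1/L$ of the optimal value, and that allowing all log-concave priors does not change this order. Mixtures of four uniform distributions, with point masses allowed, raise the guarantee to order $L^{-2/3}$. This is the limit: no family of ranking scores whose level sets have VC dimension $d$ guarantees more than order $d/L^{2/3}$. Piecewise quadratic penalties on the standard error attain this bound, up to the point where it becomes constant.

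### keywords

Posterior mean ranking; choice of prior; worst-case efficiency; VC dimension

## 1 Introduction

Suppose that we can fund $k$ of $n$ projects, and that we have an estimate of the revenue from each. Some estimates are much more precise than others. If we take the largest estimates, the list may fill with imprecisely measured projects that were lucky. If we know the distribution of the true revenues, the remedy is to rank by posterior mean. In practice we use an *estimating prior* from some family, and this family seldom contains the *true prior*.

Kenney, He and Gu (2016) studied the effect of this choice, mainly through an expansion for small standard errors. They described a ranking by its *isotaxes*, the curves of equal rank, which Henderson and Newton (2016) call threshold functions. They recommended an exponential estimating prior. In its improper form, this ranks an estimate $x$ with standard error $\sigma$ by $x-\lambda\sigma^2$. They also suggested two routes to further improvement: better hyperparameters, and a richer set of candidate priors.

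Other work gives conditions under which simple rankings do well. Kenney (2019) proves consistency under misspecified priors as the errors vanish. Coey and Hung (2022) bound the regret when the family contains the true prior. Mahdian, Mao and Wang (2022) study worst-case additive regret without a prior.

The closest work is that of Azizzadenesheli *et al.* (2023), who use our model with $k=1$. They show that the rules $x-z\sigma$ of Bax *et al.* (2012) can lose a factor of order $\log n$, even if $z$ depends on the data. They also show that discarding the noisiest units secures a constant fraction of the optimum when enough units have small noise. We know of no earlier sharp guarantee for arbitrary standard errors, and no earlier bound covering all families of a given complexity.

The aim of this paper is to find how far the two routes can lead in the worst case. We allow the best possible hyperparameters, and ask what fraction of the optimal value a family can guarantee. With $L=\log(n/k)$ large and non-negative true values, the answers are as follows, up to absolute constants.

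| Family | Guaranteed fraction |
|---|---|
| Exponential priors, normal priors, or all log-concave priors | $L^{-1}$ |
| Mixtures of four uniform priors (point masses allowed) | $L^{-2/3}$ |
| Best family of scores of dimension at most $d$, for $d\ge 11$ | $\min(1,\,dL^{-2/3})$ |

More formally, the values $\theta_1,\dots,\theta_n$ are drawn independently from a true prior $\pi$ on $[0,\infty)$, which has finite mean and is not a point mass. We observe $x_i=\theta_i+\sigma_iZ_i$, where the $\sigma_i>0$ are known constants and the errors $Z_i$ are independent standard normal variables. The value $V$ of a ranking is the expected sum of the $\theta_i$ over its top $k$ units. Ranking by posterior mean under $\pi$ gives the largest value, $V^*$. Thus $V^*-V$ is the excess expected loss, for the loss $l_k$ of Kenney, He and Gu.

Section 2 reduces the value of a ranking to properties of single isotaxes. Section 3 treats log-concave priors. Section 4 constructs the example that limits every family of finite dimension, and Section 5 shows that the limit is attained. Section 6 discusses the scope of the results. Proofs are in the appendices.

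## 2 Theory

Throughout, $L=\log(n/k)$ exceeds a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

### 2.1 Efficiency and dimension of a family

A *score* is a function $s(x,\sigma)$ which, for each $\sigma$, is either continuous and strictly increasing in $x$, or identically $-\infty$. The second option allows units to be screened out. Units are ranked by score, with ties broken by index. The posterior mean under any non-degenerate estimating prior is a score.

For given $n$ and $k$, the *efficiency* of a family $\mathcal F$ of scores is

$$\operatorname{eff}(\mathcal F)=\inf_{\pi,\sigma_1,\dots,\sigma_n}\ \sup_{s\in\mathcal F}\ \frac{V(s)}{V^*}.$$

The *level sets* of $s$ are the sets $\{(x,\sigma):s(x,\sigma)>u\}$ for real $u$. The *dimension* of $\mathcal F$ is the VC dimension of all the level sets of its members. That is, it is the largest size of a set of points from which level sets can pick out every subset. We use this in place of a count of hyperparameters, since one real number can encode many. Morgenstern and Roughgarden (2015) measure the simplicity of auctions in a similar way.

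### 2.2 Value in terms of a single isotaxis

A *region* is a set $R=\{x>t(\sigma)\}$, where the isotaxis $t$ may take infinite values. Every level set is a region. Writing $\bar\Phi$ for the standard normal upper tail, put

$$N_R(a)=\sum_{i=1}^n\bar\Phi\Big(\frac{t(\sigma_i)-a}{\sigma_i}\Big).$$

This is the expected number of units in $R$ if every value equals $a$. Define

$$K(R)=\int N_R\,d\pi,\qquad F_b(R)=\int_{[0,b]}N_R\,d\pi,\qquad S(R)=\int aN_R(a)\,d\pi(a).$$

These are the expected number of units in $R$, the expected number of them with value at most $b$, and the expected total value in $R$. The following lemma is in the spirit of single-threshold prophet inequalities (Samuel-Cahn, 1984).

**Lemma 2.1.** *Let $s$ be a score and $R$ one of its level sets.*

*(i) $V(s)\ge k\,\mathbb E\theta$.*

*(ii) If $K(R)\le k/2$, then $V(s)\ge S(R)/2$.*

*(iii) If $F_b(R)\le k/4$, then $V(s)\ge\min(S(R)/2,\ kb/8)$.*

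*(iv) If $S(R')\le\beta(k+K(R'))$ for every level set $R'$ of $s$, then $V(s)\le\max(3\beta k,\ k\,\mathbb E\theta)$.*

The optimal ranking has a similar description. Let $\varphi_i(x)$ be the probability that it selects unit $i$ given $x_i=x$, and let $N_*(a)=\sum_i\mathbb E\varphi_i(a+\sigma_iZ_i)$. Then $N_*$ is continuous and non-decreasing, and

$$\int N_*\,d\pi=k,\qquad N_*(0)\le k,\qquad V^*=\int aN_*(a)\,d\pi(a).\tag{1}$$

The normal hazard rate at $y$ lies between $y$ and $y_++1$. Hence, for $\delta\ge0$,

$$e^{-\delta(y_++\delta+1)}\le\frac{\bar\Phi(y+\delta)}{\bar\Phi(y)}\le e^{-\delta y}.\tag{2}$$

So if a value lies at most $y\ge1$ standard errors below a threshold, raising the threshold by $O(1/y)$ standard errors costs only a constant factor. We also use $ce^{-y^2/2}/(1+y)\le\bar\Phi(y)\le\min(1/2,1/y)e^{-y^2/2}$ for $y>0$.

## 3 Log-concave Estimating Priors

**Theorem 3.1.** *Each of the following families has efficiency between $c/L$ and $C/L$:*

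- *the exponential-prior scores $x-\lambda\sigma^2$, with $\lambda>0$;*
- *posterior means under normal priors with mean zero;*
- *posterior means under all log-concave densities, proper or improper.*

*The upper bound already holds when the true prior is Pareto with index $2$.*

Up to scale, this Pareto distribution is the one in the simulations of Kenney, He and Gu. They observed that normal and exponential priors have straight isotaxes when plotted against $\sigma^2$. Other log-concave priors do not help, because their isotaxes are nearly straight.

**Lemma 3.2.** *For a log-concave estimating prior, the level set at $u$ is empty, or is the whole space, or has an isotaxis satisfying $|t(\sigma)-u-\lambda\sigma^2|\le C\sigma$ for all $\sigma$, for some real $\lambda$.*

In the Pareto example, the optimal ranking draws comparable value from each of about $L$ scales of standard error. A nearly straight isotaxis collects the value of only a bounded number of them.

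## 4 Families of Finite Dimension

One might hope to do much better with curved isotaxes, such as those of heavy-tailed priors. The next theorem limits the possible gain.

**Theorem 4.1.** *Let $\mathcal F$ be a family of scores of dimension at most $d$, where $d\ge1$.*

*(i) $\operatorname{eff}(\mathcal F)\le Cd/L^{2/3}$.*

*(ii) If the infimum defining efficiency is restricted to $\max_i\sigma_i/\min_i\sigma_i\le\exp(L^{2/3})$, it is still at most $Cd\log L/L^{2/3}$.*

The example is as follows. Put

$$Y=L^{1/6},\qquad z_m=\sqrt L+m/Y,\qquad M=\lfloor L^{2/3}/4\rfloor,\qquad J=\lfloor M/4\rfloor.$$

Choose integers $1\le m_1<\dots<m_J\le M$, and positive numbers $\rho_1,\dots,\rho_{J+1}$ with $\rho_{j+1}\ge10\rho_j$. For $j\le J$, group $j$ has $n_j=\lfloor k/\bar\Phi(z_{m_j})\rfloor$ units with standard error $\rho_j$. Since $z_M\le\frac54\sqrt L$, this uses fewer than $n$ units. The rest form group $J+1$, with standard error $\rho_{J+1}$. Set

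$$a_j=\rho_j(z_{m_j}-Y),\qquad h_j=\bar\Phi(z_{m_j})/\bar\Phi(Y).$$

The true prior has mass $\varepsilon h_j/a_j$ at $a_j$ for $j\le J$, and its remaining mass at zero.

For a region $R$, let $w_R(\sigma)$ be the number of $m\in\{1,\dots,2M\}$ with $z_m\le t(\sigma)/\sigma$. Write $w_j=w_R(\rho_j)$, and

$$\Gamma(R)=\sum_{j\le J:\ w_j\ge m_j}e^{-(w_j-m_j)},\qquad \Delta(R)=\#\{j\le J:w_j<m_j\}.$$

Thus $\Gamma$ measures the number of groups whose thresholds are nearly right, and $\Delta$ counts those whose thresholds are too low.

**Lemma 4.2.** *For sufficiently small $\varepsilon$, we have $\mathbb E\theta\le\varepsilon$ and $V^*\ge c\varepsilon kJ$. Moreover, every region satisfies*

$$S(R)\le C\varepsilon\big(k+K(R)+k\Gamma(R)\big),\qquad \Delta(R)\le4K(R)/k.$$

We then choose the $\rho_j$ or the $m_j$ so that no level set in the family is nearly right for many groups without being too low for many others.

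The exponent $2/3$ comes from a balance. Signals lie $Y$ standard errors below their thresholds, so standardised thresholds are effectively different when they are $1/Y$ apart. They must also be about $Y^2/\sqrt L$ apart, or the previous, more precise group would yield more of the same signal. The number of such thresholds in a range of length $\sqrt L$ is largest when $Y=L^{1/6}$.

## 5 Attaining the Bound

Let $\mathcal Q_d$ be the family of scores $x-\tau(\sigma)$, where $\tau$ is a polynomial of degree at most two on each of at most $d$ disjoint intervals, and is $+\infty$ elsewhere.

**Theorem 5.1.**

*(i) For every $d\ge1$, the family $\mathcal Q_d$ has dimension at most $8d+3$ and efficiency at least $c\min(1,d/L^{2/3})$.*

*(ii) Posterior means under non-degenerate mixtures of at most four uniform distributions on the real line, with point masses allowed as components, form a family of finite dimension. Its efficiency is between $cL^{-2/3}$ and $CL^{-2/3}$.*

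Together with Theorem 4.1, this shows that dimension of order $L^{2/3}$ is necessary and sufficient for a family of scores to guarantee a constant fraction of $V^*$.

Only two shapes of region are needed. A *band* is a region $\{\sigma\in I,\ x>\mu+\lambda\sigma^2\}$, where $I$ is an interval. A *wedge* is a region $\{\sigma\le\sigma'',\ x>\mu+z\sigma\}$, where $\sigma''\le\infty$. After screening on the standard error, these are an exponential-prior threshold and a $p$-value threshold.

The first step is a statement about testing, which does not involve the prior. By the Neyman–Pearson lemma applied across units, the most powerful region against one alternative has a straight isotaxis (Spjøtvoll, 1972). We show that few regions are needed to compete against all alternatives.

**Lemma 5.2.** *Let $\kappa=k/L$. There is a union $U$ of $O(L^{2/3})$ regions, each a band with $I=(0,\infty)$ or a wedge with $\mu=0$, and each having $N(0)\le C\kappa$, such that*

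$$N_U(a)\ge cN_R(a)-C\kappa$$

*for every $a>0$ and every region $R$ with $N_R(0)\le\kappa$.*

The second step approximates a nearly optimal isotaxis over a limited range of standard errors. Put $b=V^*/(8k)$. Let $\nu_0$ be the restriction of $\pi$ to $[0,b]$ plus a unit mass at zero, and let $\nu_1(d\theta)=\theta\,1\{\theta\ge4b\}\,\pi(d\theta)$.

**Lemma 5.3.** *Suppose that $\mathbb E\theta\le b$. There is a region $R_0=\{x>t(\sigma)\}$ with*

$$\int N_{R_0}\,d\nu_0\le2k,\qquad\int N_{R_0}\,d\nu_1\ge V^*/4,$$

*and with the following property. For every $B>0$, there are $O(\sqrt L\log L)$ bands inside $R_0$, on disjoint intervals, whose union has threshold at most $t(\sigma)+C\sigma/\sqrt L$ at every $\sigma\in[B/L,BL]$ with $t(\sigma)\le2\sigma\sqrt L$.*

Combining the two steps gives the following.

**Proposition 5.4.** *Suppose that $\mathbb E\theta\le b$. There is a union $R$ of $O(L^{2/3})$ bands and wedges with*

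$$F_b(R)\le3k,\qquad\int N_R\,d\nu_1\ge cV^*-Ck\,\mathbb E\theta.$$

*Each of its wedges has $F_b\le k/8$, and its isotaxis has $O(L^{2/3})$ pieces of degree at most two.*

## 6 Conclusions and Future Work

For non-negative values and normal errors, the exponential prior has the best worst-case efficiency available among log-concave priors, up to a constant. Once hyperparameters are optimally tuned, so does the normal prior. A richer family of fixed finite dimension can improve the guarantee by a factor of order $L^{1/3}$, and by no more.

These are worst-case orders, and we have not optimised the constants. The examples have widely spread standard errors, so they do not conflict with the small-error analysis of Kenney, He and Gu. The priors in Theorem 5.1(ii) are chosen for their isotaxes and need not resemble the true prior. Our upper bounds on efficiency cover hyperparameters estimated from independent data, but not hyperparameters fitted to the observations being ranked.

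### 6.1 Future Work

We do not know whether the factor $\log L$ in Theorem 4.1(ii) is needed. We have also not determined the efficiency of the Pareto family with a free index, or whether it has finite dimension. Values of either sign, and losses that combine several list sizes, would need a different analysis.

## Appendix A: Proof of Lemma 2.1

(i) The probability that unit $i$ is selected is non-decreasing in $\theta_i$. The selection indicator therefore has non-negative covariance with $\theta_i$. Sum over $i$.

(ii) By Markov's inequality, with probability at least $1/2$ fewer than $k$ units other than $i$ lie in $R$. This event is independent of unit $i$, and on it unit $i$ is selected whenever it lies in $R$.

(iii) By (ii), we may assume $K(R)>k/2$. Call a unit in $R$ *poor* if its value is at most $b$. Mark each other unit in $R$ independently, with a probability that makes the expected number of marks $k/4$. If there are at most $k$ marked or poor units, then the number of selected units with value above $b$ is at least the number of marks. Given that a particular unit is marked, this happens with probability at least $1/2$, as in (ii). Hence $V(s)\ge kb/8$.

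(iv) If at most $k$ units have finite scores, the selection is deterministic and $V(s)=k\,\mathbb E\theta$. Otherwise, let $u$ be the $(k+1)$th largest score in an independent copy of the data. For each $i$, it lies between the $(k+1)$th and $k$th largest scores among the copied units other than $i$. Comparing unit $i$ with these copied units gives

$$V(s)\le\mathbb E\,S(\{s>u\}),\qquad\mathbb E\,K(\{s>u\})\le k+1.$$

Thus $V(s)\le\beta(2k+1)$. ∎

## Appendix B: Log-concave Priors

### B.1 The guarantee in Theorem 3.1

By Lemma 2.1(i), we may assume $k\,\mathbb E\theta\le V^*/4$. In the integral for $V^*$ in (1), values below $V^*/(2k)$ contribute at most $V^*/2$, and values with $N_*<k$ contribute at most $V^*/4$. Divide the other values into at most $L+1$ classes according to $\lfloor\log(N_*/k)\rfloor$. The infimum $a$ of the class contributing most satisfies

$$a\ge V^*/(2k),\qquad N_*(a)\,\mathbb E[\theta;\theta\ge a]\ge cV^*/L.\tag{3}$$

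In this proof only, put $b=a/L$. Let $z_i$ be the smaller of $\sqrt{2L}$ and $\bar\Phi^{-1}(\mathbb E\varphi_i(\sigma_iZ_i))$. Then $\sum_i\bar\Phi(z_i)\le2k$, and the Neyman–Pearson lemma gives $N_*(a)\le\sum_i\bar\Phi(z_i-a/\sigma_i)$.

Consider the tests $x_i>b+z_i\sigma_i$. Their expected count at value $b$ is at most $2k$. Their expected count at value $a$ is at least $cN_*(a)$. Indeed, if $a/\sigma_i\ge2\sqrt{2L}$, the $i$th test has power at least $1/2$. Otherwise $b/\sigma_i\le C/\sqrt L$, and (2) applies.

Perform each test with probability $1/8$, and apply the Neyman–Pearson lemma across units to $b$ against $a$. We obtain a likelihood ratio region

$$R=\{x>(a+b)/2+\lambda\sigma^2\},\qquad N_R(b)\le k/4,\qquad N_R(a)\ge cN_*(a).$$

If $\lambda\le0$, replace it by a sufficiently small positive number. This decreases $N_R(b)$ and leaves $N_R(a)\ge n/2$.

Now $R$ is a level set of $x-\lambda\sigma^2$. It is also a level set of the normal posterior mean $\tau^2x/(\tau^2+\sigma^2)$, with $\tau^2=(a+b)/(2\lambda)$. Lemma 2.1(iii) and (3) give $V\ge cV^*/L$ for both scores. ∎

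### B.2 Proof of Lemma 3.2

For every $\sigma$, the range of the posterior mean is the interior of the support of the prior. Suppose $u$ lies in this range, and translate so that $u=0$.

Put $w=1/\sigma$ and $p(w)=t(\sigma)/\sigma^2$. Along the isotaxis, the posterior is proportional to $e^{p\theta-w^2\theta^2/2}$ times the prior, and has mean zero. Implicit differentiation gives

$$p'(w)=w\,\mathbb E\theta^3/\mathbb E\theta^2,$$

with moments taken under this posterior.

A centred log-concave distribution satisfies $\mathbb E|\theta|^3\le C(\mathbb E\theta^2)^{3/2}$ (Borell, 1974). A density proportional to a log-concave function times $e^{-w^2\theta^2/2}$ has variance at most $w^{-2}$ (Brascamp and Lieb, 1976). Hence $|p'|\le C$. With $\lambda=p(0+)$, we get $|p(w)-\lambda|\le Cw$, which is the claim. ∎

### B.3 The Pareto example

Let $P(\theta>v)=v^{-2}$ for $v\ge1$. Then $\mathbb E[\theta;\theta>v]\le2/v$ for all $v>0$, with equality for $v\ge1$.

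For $1\le j\le\lfloor\log_2(n/k)\rfloor-1$, take $k2^j$ units with standard error $\rho_j=2^j/\sqrt j$. Add the remaining units to the last group, which at most quadruples it.

The thresholds $t_j=D2^j$ are exceeded with probability at most $4D^{-2}4^{-j}+e^{-D^2j/8}$. So $K\le k/2$ for a large absolute constant $D$. Each group contributes at least $k/D$ to $S$. Lemma 2.1(ii) gives $V^*\ge ckL$.

Now consider any threshold $t=\zeta\rho_j$ in group $j$. Note that $P(x>t)\ge\bar\Phi(\zeta)$. If $\zeta\le1$, then $\mathbb E[\theta;x>t]\le2\le CP(x>t)$. If $\zeta>1$, consider separately $\theta\le\rho_j/\zeta$, $\rho_j/\zeta<\theta\le t/2$ and $\theta>t/2$. This gives

$$\mathbb E[\theta;x>t]\le C\bar\Phi(\zeta)+\frac{2\zeta}{\rho_j}\bar\Phi(\zeta/2)+\frac4t\le CP(x>t)+\frac Ct.$$

If also $t\le2^j$, then $1/t\le\sqrt j\,2^{-j}\le C\bar\Phi(\sqrt j)\le CP(x>t)$. Therefore every region satisfies

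$$S(R)\le CK(R)+Ck\sum_{j:\ t_j>2^j}2^j/t_j,\qquad t_j=t(\rho_j).\tag{4}$$

For a non-trivial level set of a log-concave prior, Lemma 3.2 gives $t_j/2^j=f_j+O(j^{-1/2})$, where $f_j=u2^{-j}+\lambda2^j/j$. Apart from boundedly many $j$, the terms of the sum in (4) therefore have $f_j\ge1/2$ and $2^j/t_j\le2/f_j$.

The ratio of $|\lambda|2^j/j$ to $|u|2^{-j}$ at least doubles at each step. So, with at most two further exceptions, $f_j$ is within a factor of two of the larger of these quantities. For $j\ge2$, each quantity is zero or changes monotonically by a factor of at least $4/3$ per step. The sum in (4) is thus bounded by a constant plus two convergent geometric series.

Hence $S(R)\le C(k+K(R))$, which also holds for the trivial level sets. Lemma 2.1(iv) gives $V\le Ck$, completing the proof of Theorem 3.1. ∎

## Appendix C: The General Bound

### C.1 Proof of Lemma 4.2

We have $\sum_jh_j\le Je^{-L/2}/\bar\Phi(Y)\le e^{-L/4}$, so $\mathbb E\theta\le\varepsilon$.

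Use the standardised threshold $z_{m_j}+\log(4J)/\sqrt L$ in each group $j\le J$, and discard group $J+1$. By (2), this region has $N(0)\le k/4$, so $K\le k/2$ for small $\varepsilon$. Also by (2), each retained group contributes at least $c\varepsilon k$ to $S$. Hence $V^*\ge c\varepsilon kJ$.

Take $\varepsilon$ small enough that $\pi(\{0\})\ge1/2$. Then $N_R(0)\le2K(R)$ for every region. Write $\zeta_j=t(\rho_j)/\rho_j$. The contribution of atom $a_l$ in group $j$ to $S(R)/\varepsilon$ is $n_jh_l\bar\Phi(\zeta_j-a_l/\rho_j)$. There are three cases.

*Terms with $l>j$.* Since $\sqrt L/Y=Y^2$, (2) gives $n_jh_l\le ke^{-Y^2}/\bar\Phi(Y)$. There are at most $J^2$ such terms, so their total is at most $k$.

*Terms with $l<j$.* Here $r=a_l/\rho_j\le\sqrt L/8$. Splitting according to whether the likelihood ratio of $a_l$ to $0$ exceeds $e^{L/4}$ gives

$$\bar\Phi(\zeta_j-r)\le e^{L/4}\bar\Phi(\zeta_j)+\bar\Phi\Big(\frac L{4r}-\frac r2\Big)\le e^{L/4}\bar\Phi(\zeta_j)+e^{-L}.$$

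These terms total at most $N_R(0)+k$.

*Terms with $l=j$.* If $w_j\ge m_j$, then (2) bounds the term by $ke^{-(w_j-m_j)}$. Otherwise $\delta=z_{m_j}-\zeta_j$ is positive, and log-concavity of $\bar\Phi$ gives

$$\bar\Phi(Y-\delta)/\bar\Phi(Y)\le\bar\Phi(\zeta_j)/\bar\Phi(z_{m_j}).$$

The term is then at most $n_j\bar\Phi(\zeta_j)$, and such terms total at most $N_R(0)$.

This proves the bound on $S(R)$. Finally, each group with $w_j<m_j$ contributes at least $k/2$ to $N_R(0)$, which proves the bound on $\Delta(R)$. ∎

### C.2 Proof of Theorem 4.1

Suppose that all level sets of the family satisfy $\Gamma\le D+C\Delta$. Then Lemmas 4.2 and 2.1(iv) give $V(s)/V^*\le C(1+D)/J$ for every $s\in\mathcal F$. It remains to arrange this with a suitable $D$.

(i) We use Ramsey's theorem to make the family behave alike at all chosen scales. This device appears in other lower bounds, for example those of Moran, Snir and Manber (1985) and Correa *et al.* (2019).

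Colour each increasing $(2d+2)$-tuple from $\{10,10^2,\dots\}$ by the set of vectors of $w_R$-values that level sets produce on it. There are finitely many colours, so there is an infinite subset whose tuples all have the same colour.

Suppose that this colour contains a strictly increasing vector $(v_1,\dots,v_{2d+2})$. Take $d+1$ successive disjoint triples $\alpha_l^-<\alpha_l<\alpha_l^+$ from the subset, and consider the points $(\alpha_lz_{v_{2l}},\alpha_l)$. From each triple choose either $(\alpha_l,\alpha_l^+)$ or $(\alpha_l^-,\alpha_l)$. Some level set produces $v$ on the resulting tuple. It contains the $l$th point under the first choice and omits it under the second. So all subsets of $d+1$ points can be picked out, which is a contradiction.

Now choose the $\rho_j$ from this subset and put $m_j=j$. For each integer $r\ge0$, at most $2d+1$ indices have $w_j=j+r$, since their $w$-values are strictly increasing. Hence $\Gamma\le(2d+1)/(1-e^{-1})$.

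(ii) Put $\rho_j=10^j$, so the ratio of standard errors is at most $10^J\le\exp(L^{2/3})$. Let $m_0=0$, and let the increments $m_j-m_{j-1}$ be independent, taking the value $r\ge1$ with probability $2^{-r}$. By Markov's inequality, $m_J\le M$ with probability at least $1/2$.

Fix a vector $(w_1,\dots,w_J)$, and let $g_j$ and $v_j$ be the $j$th summands of $\Gamma$ and $\Delta$. Condition on $m_1,\dots,m_{j-1}$, and put $u=w_j-m_{j-1}$. If $u\le0$, then $g_j=0$. Otherwise

$$\mathbb Eg_j=\sum_{r=1}^u2^{-r}e^{-(u-r)}\le4\cdot2^{-u}=4\,\mathbb Ev_j.$$

Since $e^{g_j/16-v_j}\le1+g_j/8-v_j/2$, it follows that $\mathbb Ee^{\Gamma/16-\Delta}\le1$.

The vector $w$ of a level set is determined by which of the $2MJ$ points $(\rho_jz_m,\rho_j)$ it contains. A class of VC dimension at most $d$ picks out at most $(2MJ+1)^d$ subsets of these points (Sauer, 1972). So, with probability at least $3/4$, all level sets satisfy

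$$\Gamma\le16\Delta+16\log\big(4(2MJ+1)^d\big).$$

Choose an outcome for which this holds and $m_J\le M$. ∎

## Appendix D: Attaining the Bound

The tangent-line constructions below use the classical fact that the error in approximating a convex curve is quadratic in the mesh (see Dudley, 1974).

### D.1 Proof of Lemma 5.2

*Reduction to finitely many alternatives.* The likelihood ratio of $a$ to $0$ exceeds $e^j$ on the region $\{x>a/2+j\sigma^2/a\}$. Its expected count at $a$ is

$$G(a,j)=\sum_i\bar\Phi\Big(\frac{j\sigma_i}a-\frac a{2\sigma_i}\Big).$$

This increases continuously from $0$ to $n$ in $a$, and decreases in $j$. For each integer $j\ge1$ with $\kappa e^j<n$, define $a_j$ by $G(a_j,j)=\kappa e^j$, and call the corresponding region $T_j$. Then $j<2L$, the $a_j$ increase, and $N_{T_j}(0)\le\kappa$. Splitting any region along $T_j$ shows that

$$N_R(0)\le\kappa\quad\Longrightarrow\quad N_R(a_j)\le2\kappa e^j.\tag{5}$$

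Counts are monotone in $a$, and $n\le e\kappa e^j$ for the last $j$. It therefore suffices to arrange that $N_U(a_j)\ge c\kappa e^j$ for every $j$.

Include in $U$ all $T_j$ with $j<L^{2/3}$. Divide the other indices into ranges $\ell\le j<2\ell$, where $\ell=L^{2/3},2L^{2/3},4L^{2/3},\dots$. Fix one range and put $Y=\ell^{1/6}$.

For a pair $(i,j)$, write

$$y_{ij}=\frac{j\sigma_i}{a_j}-\frac{a_j}{2\sigma_i},\qquad z_{ij}=y_{ij}+\frac{a_j}{\sigma_i}=\sqrt{2j+y_{ij}^2}.$$

Here $z_{ij}$ is the standardised threshold of $T_j$ at unit $i$, and the pair contributes $\bar\Phi(y_{ij})$ to $G(a_j,j)$. Pairs with $y_{ij}>2\sqrt L$ contribute at most $ne^{-2L}\le\kappa$ for each $j$, and we discard them.

*Pairs with $y_{ij}\le Y$.* Divide the range of $j$ into $O(\ell^{2/3})$ blocks of length at most $Y^2$. Let $j'$ be the largest index in a block.

Since $y_{ij}$ increases with $\sigma_i$, the sets $\{i:y_{ij}\le Y\}$ are nested. Their union over the block has the form $\{i:\sigma_i\le\sigma''\}$, and has at most $\kappa e^{j'}/\bar\Phi(Y)$ members. Include the wedge

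$$\{\sigma\le\sigma'',\ x>\sigma\sqrt{2j'+2Y^2}\}.$$

Its count at zero is at most $\kappa e^{-Y^2}/\bar\Phi(Y)\le C\kappa$. Its standardised threshold exceeds $z_{ij}$ by at most $2Y^2/\sqrt{2\ell}\le2/Y$. By (2), it retains a constant fraction of the contribution of each of these pairs.

*Pairs with $H<y_{ij}\le2H$, where $H=Y,2Y,4Y,\dots$ and $H<2\sqrt L$.* Divide the range of $j$ into $O(1+\ell/H^2)$ blocks of length at most $H^2/4$. Again let $j'$ be the largest index in a block.

Discard a pair if $a_{j'}/\sigma_i\ge z_{ij}$. For fixed $j$, each such unit contributes at least $1/2$ to $N_{T_j}(a_{j'})$. By (5), there are at most $4\kappa e^{j'}$ of them. Their contribution to $G(a_j,j)$ is therefore at most $2\kappa e^je^{-H^2/4}$. Summing over $H$, all discarded pairs together account for less than half of $G(a_j,j)$.

For a remaining pair, put $\gamma=H/\sqrt\ell$ and write $a_j/\sigma_i=\sqrt{2j}\,e^{-v}$. Then $y_{ij}=\sqrt{2j}\sinh v$ and $z_{ij}=\sqrt{2j}\cosh v$. So $0<v\le2\gamma$, and

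$$1\le a_{j'}/a_j<e^v\cosh v\le e^{4\gamma}.$$

Also $\frac12\log(j'/j)\le\frac12\log(1+\gamma^2/4)\le\gamma$. Thus, over the remaining pairs in the block, both $\log a_j$ and $\log\sigma_i$ lie in intervals of length $O(\gamma)$.

Among the $T_j$ occurring in these pairs, choose one with the lowest threshold at each occurring standard error $\sigma$. Denote its alternative by $a(\sigma)$. The thresholds are lines in $\sigma^2$ with intercepts $a_j/2$, so $a(\sigma)$ is non-decreasing. The points $(\log\sigma,\log a(\sigma))$ therefore meet $O(1+\gamma/\eta)$ cells of a square grid of mesh

$$\eta=\big(H(\sqrt\ell+H)\big)^{-1/2}.$$

For each such cell, include in $U$ the region belonging to one of its points.

Suppose $\sigma'$ is the representative of the cell of $\sigma$. At $\sigma'$, its line is no higher than the line chosen for $\sigma$. So at $\sigma$ it is higher by at most

$$\tfrac12\,|a(\sigma')-a(\sigma)|\,\big|1-\sigma^2/\sigma'^2\big|\le C\eta^2a_{j'}.$$

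For a remaining pair, $a_{j'}/\sigma_i<z_{ij}\le2\sqrt\ell+2H$. The standardised threshold of $U$ at unit $i$ is thus at most $z_{ij}+C/H$. By (2), a constant fraction of the pair's contribution is retained. This proves $N_U(a_j)\ge c\kappa e^j$.

*Counting the regions.* For $H\le\sqrt\ell$, we used

$$O(\ell/H^2)\cdot O(H^{3/2}\ell^{-1/4})=O(\ell^{3/4}H^{-1/2})$$

regions, and these counts sum to $O(\ell^{2/3})$. For $H>\sqrt\ell$, we used $O(H^2/\sqrt\ell)$ regions, and these counts sum to $O(L/\sqrt\ell)$. Summing over $\ell$, and including the wedges, gives $O(L^{2/3})$. ∎

### D.2 Proof of Lemma 5.3

By (1), $\int N_*\,d\nu_0\le2k$ and $\int N_*\,d\nu_1\ge V^*/2$. Put $p=x/\sigma^2$ and $q=1/(2\sigma^2)$, and let

$$R_0=\Big\{\int e^{p\theta-q\theta^2}d\nu_1>\beta\int e^{p\theta-q\theta^2}d\nu_0\Big\}.$$

The logarithm of the ratio of the two integrals has derivative at least $3b$ in $p$. So $R_0$ is a region with a finite, smooth isotaxis.

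Take $\beta=b$ if this gives $\int N_{R_0}d\nu_0\le2k$. Otherwise take $\beta>b$ giving equality. The region $R_0$ maximises $\int N\,d\nu_1-\beta\int N\,d\nu_0$ over all collections of tests, including the $\varphi_i$. In either case this gives $\int N_{R_0}d\nu_1\ge V^*/2-2kb=V^*/4$.

*The slope of the isotaxis.* Write the isotaxis as $p(q)$. Let $\mathbb E_m$ denote expectation under the probability measure proportional to $e^{p\theta-q\theta^2}\nu_m(d\theta)$. Then

$$A:=p'(q)=\frac{\mathbb E_1\theta^2-\mathbb E_0\theta^2}{\mathbb E_1\theta-\mathbb E_0\theta}.$$

We claim that $4b\le A\le3t(\sigma)$. The first inequality follows from $\mathbb E_1(\theta^2-4b\theta)\ge0\ge\mathbb E_0(\theta^2-4b\theta)$.

For the second, the atom of $\nu_0$ at zero gives $\int e^{p\theta-q\theta^2}d\nu_1\ge\beta\ge\nu_1(\mathbb R)$ on the isotaxis. Non-negativity of relative entropy then gives $\mathbb E_1(p\theta-q\theta^2)\ge0$. That is, $\mathbb E_1\theta^2\le2t\,\mathbb E_1\theta$. Since $\mathbb E_0\theta\le\mathbb E_1\theta/4$, the claim follows.

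Let $g(\theta)=A\theta-\theta^2$, whose derivative on $[0,b]$ lies in $[A/2,A]$. Differentiating along the isotaxis gives

$$A'\,(\mathbb E_1\theta-\mathbb E_0\theta)=\operatorname{Var}_0g-\operatorname{Var}_1g\le A^2\operatorname{Var}_0\theta,$$

$$\frac d{dq}\mathbb E_0\theta=\operatorname{Cov}_0(\theta,g)\ge\frac A2\operatorname{Var}_0\theta.$$

Hence $A'/A\le\frac2{3b}\frac d{dq}\mathbb E_0\theta$. Since $\mathbb E_0\theta$ is non-decreasing and lies in $[0,b]$, the total increase of $\log A$ in $q$ is at most $1$. The same is then true of $\log\tilde A$, where $\tilde A=A+B/L$.

*Approximation by lines.* Call $\sigma\in[B/L,BL]$ *relevant* if $t(\sigma)\le2\sigma\sqrt L$. At a relevant point, $B/L\le\tilde A\le7\sigma\sqrt L$. Between the smallest and largest relevant points, both $\log\sigma$ and $\log\tilde A$ therefore have total variation $O(\log L)$. Divide this range into $O(\sqrt L\log L)$ intervals, on each of which both vary by at most $L^{-1/2}$.

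On an interval containing a relevant point, $A$ varies by $O(\sigma)$ and $q$ varies by $O(\sigma^{-2}L^{-1/2})$. So $p$ is within $O(\sigma^{-1}L^{-1/2})$ of an affine function of $q$. Equivalently, $t=\sigma^2p$ is within $O(\sigma/\sqrt L)$ of an affine function of $\sigma^2$. Raising this line by a constant of the same order gives the required band. ∎

### D.3 Proof of Proposition 5.4

We construct $R$ so that

$$N_{R_0}(a)\le CN_R(a)+Ck\qquad\text{for all }a\ge4b.\tag{6}$$

Integrating against $\nu_1$ then gives the stated lower bound.

*Construction.* Include the wedge $W=\{x>b+\sigma\sqrt{2L}\}$, which has $N_W(b)\le k/8$. Suppose that $t(\sigma_i)\ge b+\sigma_i\sqrt{2L}$ or $\sigma_i\sqrt{2L}\le3b$. Then, at any $a\ge4b$, unit $i$ is at least half as likely to lie in $W$ as in $R_0$. We set these units aside.

The other units have $\sigma_i>4b/L$ and $0<z_i:=t(\sigma_i)/\sigma_i\le2\sqrt L$. Let $N(a)$ be their contribution to $N_{R_0}(a)$. Then $N(0)\le2k$, and it remains to prove (6) for $N$.

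Put $\delta=(\log L)^{-2}$ and $\ell_0=0$. Let $\ell_{m+1}=\ell_m+1$ while $\ell_m<(\log L)^3$, and $\ell_{m+1}=(1+\delta)\ell_m$ afterwards. Define

$$B_m=\inf\{a\ge4b:N(a)\ge ke^{\ell_m}\}.$$

Only $O(\log^3L)$ of these are finite. Include in $R$ the bands of Lemma 5.3 for $B=4b$ and for each finite $B_m$. Finally, include the union $U$ of Lemma 5.2, with all its thresholds raised by $b$.

By (2), the bands retain a constant fraction of the contribution of every unit whose standard error is within a factor $L$ of one of these values of $B$. Call the other units *far*. They all have $\sigma_i>4bL$.

*Verification of (6).* If $4b\le a<B_0$, then $N(a)<k$. Otherwise $B_m\le a<B_{m+1}$ for some $m$; write $\ell=\ell_m$. By (2), units with $\sigma_i>La$ contribute at most $CN(0)\le Ck$.

If $\ell<(\log L)^3$, then $N(a)\le eN(B_m)$, so it suffices to treat $a=B_m$. A far unit then has $\sigma_i>La$ or $\sigma_i<a/L$. In the latter case it lies in $W$ with probability at least $1/2$. This proves (6) in this case.

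If $\ell\ge(\log L)^3$, only far units with $\sigma_i<B_{m+1}/L$ remain to be treated. Each contributes at least $1/2$ to $N$ as its argument approaches $B_{m+1}$ from below, including when $B_{m+1}=\infty$. So there are at most $2ke^{(1+\delta)\ell}$ of them. Two subsets are negligible:

- Those with $z_i-a/\sigma_i>2\sqrt{\delta\ell}$ contribute at most $ke^{(1-\delta)\ell}\le N(a)/L$.
- Those with $z_i<\sqrt\ell$ number at most $2k/\bar\Phi(\sqrt\ell)\le N(a)/L$.

Give the rest the standardised thresholds $z_i+\log(2L)/\sqrt\ell$, and give all other units infinite thresholds. By (2), the resulting region $R'$ has $N_{R'}(0)\le k/L$.

These units have $z_i-a/\sigma_i\le2\sqrt\ell/\log L$ and $b/\sigma_i\le1/L$. Since $\ell\le L$, (2) bounds their contribution to $N(a)$ by $CN_{R'}(a-b)$. By Lemma 5.2, this is at most $CN_U(a-b)+Ck\le CN_R(a)+Ck$. This proves (6).

*The remaining claims.* The bands from Lemma 5.3 lie in $R_0$, so together they have $F_b\le2k$. Each raised component of $U$ has $F_b\le Ck/L$. With $W$, the total is at most $3k$.

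The endpoints of the bands from Lemma 5.3 define $O(\sqrt L\log^4L)$ intervals, with $O(\log^3L)$ lines on each. Their lower envelope therefore has $O(\sqrt L\log^7L)=O(L^{2/3})$ pieces. The envelope of the lines from $U$ has $O(L^{2/3})$ pieces. So does that of the wedges, which all have intercept $b$. Two distinct quadratics cross at most twice, so the minimum of these three envelopes also has $O(L^{2/3})$ pieces. ∎

### D.4 Proof of Theorem 5.1

For the guarantees, Lemma 2.1(i) lets us assume that $k\,\mathbb E\theta/V^*$ is below a small absolute constant. The region $R$ of Proposition 5.4 then has $\int N_R\,d\nu_1\ge cV^*$.

*Thinning.* Any region with $F_b\le3k$ can be reduced to one with $F_b\le k/8$, while keeping a constant fraction of $\int N\,d\nu_1$.

To do so, divide the distinct standard errors greedily into consecutive runs, each having $F_b\le k/8$ or consisting of one value. Two consecutive runs have total $F_b$ above $k/8$, so there are at most $49$ runs. Keep the run contributing most to $\int N\,d\nu_1$.

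If it is a single value with $F_b>k/8$, raise its threshold from $t$ to $t'$ so that $F_b=k/8$. The ratio $P(x>t'\mid\theta)/P(x>t\mid\theta)$ increases with $\theta$, so this costs a factor of at most $24$.

(i) Thin $R$, and keep the $d$ pieces contributing most to $\int N\,d\nu_1$, or all pieces if there are fewer. The result is a level set of a member of $\mathcal Q_d$, with $F_b\le k/8$ and $S\ge c\min(1,d/L^{2/3})V^*$. Lemma 2.1(iii) gives the guarantee.

For the dimension, suppose that all subsets of $8d+4$ points can be picked out. Their standard errors must be distinct. Divide them into $2d+1$ consecutive quadruples. Polynomials of degree at most two form a three-dimensional space, so each quadruple has a subset that no such polynomial picks out. This subset is non-empty. To pick out the union of these subsets, $\tau$ needs an interval endpoint within the range of every quadruple. But it has at most $2d$ endpoints.

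(ii) One of the bands or wedges of $R$ has $\int N\,d\nu_1\ge cV^*/L^{2/3}$. If it is a band, thin it; the result is again a band. In either case $F_b\le k/8$.

We construct priors with level sets whose indicators converge to that of this region, for almost every $x$ at each $\sigma_i$. Dominated convergence and Lemma 2.1(iii) then give the guarantee. For the construction, translate so that $\mu=0$. Move the endpoints of the screening interval so that they are positive, finite and different from every $\sigma_i$, keeping the same units. We use the level set at zero, and let $D\to\infty$.

For a band on $(\sigma',\sigma'')$, take atoms at $D$, $-D$, $-2D$ and $-D/2$, with weights proportional to

$$e^{-\lambda D},\qquad e^{\lambda D},\qquad e^{3D^2/(2\sigma''^2)},\qquad e^{-3D^2/(8\sigma'^2)}.$$

Relative to the first atom, the other three have log posterior weights

$$2D\Big(\lambda-\frac x{\sigma^2}\Big),\qquad\frac{3D^2}2\Big(\frac1{\sigma''^2}-\frac1{\sigma^2}\Big)+O(D),\qquad\frac{3D^2}8\Big(\frac1{\sigma^2}-\frac1{\sigma'^2}\Big)+O(D),$$

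where here the implied constants depend on $x$, $\sigma$ and $\lambda$. Off the boundary of the band, the posterior mean is therefore eventually positive inside it and negative outside it.

For a wedge, let $\psi(v)=\mathbb E(v+Z)_+$, with $Z$ standard normal. Before normalisation, take density $1$ on $[0,D]$, density $\psi(z)/\psi(-z)$ on $[-D,0]$, and an atom of weight $e^{D^2/(2\sigma''^2)}$ at $-D$. The contribution of the densities to the numerator of the posterior mean tends to

$$\sigma\Big(\psi(x/\sigma)-\frac{\psi(z)}{\psi(-z)}\psi(-x/\sigma)\Big),$$

which has the sign of $x-z\sigma$. The contribution of the atom tends to $0$ if $\sigma<\sigma''$, and to $-\infty$ if $\sigma>\sigma''$. This gives the wedge.

Finally, the level sets of this family are described by one formula in $x$, $\sigma$, the level and the hyperparameters, using arithmetic, $\exp$ and $\bar\Phi$. The real field with these Pfaffian functions is o-minimal (Wilkie, 1999), and every definable family in an o-minimal structure has finite VC dimension (Laskowski, 1992). Theorem 4.1(i) now gives the upper bound $CL^{-2/3}$. ∎

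## References

Azizzadenesheli, K., Dang, T., Mehta, A., Psomas, A. and Zhang, Q. (2023). Reward selection with noisy observations. arXiv:2307.05953.

Bax, E., Kuratti, A., McAfee, P. and Romero, J. (2012). Comparing predicted prices in auctions for online advertising. *International Journal of Industrial Organization* 30.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* 12.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.

Coey, D. and Hung, K. (2022). Empirical Bayes selection for value maximization. arXiv:2210.03905.

Correa, J., Dütting, P., Fischer, F. and Schewior, K. (2019). Prophet inequalities for i.i.d. random variables from an unknown distribution. *ACM Conference on Economics and Computation*.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

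Henderson, N. C. and Newton, M. A. (2016). Making the cut: improved ranking and selection for large-scale inference. *Journal of the Royal Statistical Society B* 78.

Kenney, T. (2019). Consistency of ranking estimators. arXiv:1909.00747.

Kenney, T., He, H. and Gu, H. (2016). Prior distributions for ranking problems. arXiv:1610.08779.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society* 45.

Mahdian, M., Mao, J. and Wang, K. (2022). Regret minimization with noisy observations. arXiv:2207.09435.

Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* 32.

Morgenstern, J. and Roughgarden, T. (2015). On the pseudo-dimension of nearly optimal auctions. *Advances in Neural Information Processing Systems* 28.

Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12.

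Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory A* 13.

Spjøtvoll, E. (1972). On the optimality of some multiple comparison procedures. *Annals of Mathematical Statistics* 43.

Wilkie, A. J. (1999). A theorem of the complement and some new o-minimal structures. *Selecta Mathematica* 5.
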